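\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hol}{\mathcal O}
\newcommand{\Odd}{\mathcal O_{\rm odd}}
\newcommand{\T}{\mathcal T}
\newcommand{\Pro}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Reachable states with point masses]{Reachable states of a one-dimensional heat equation with finitely or infinitely many internal point masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a rod with piecewise absolutely continuous coefficients that carries a summable family of point masses away from its ends. The left end is kept at temperature zero, and an $L^2$ Dirichlet control acts at the right end. With finitely many masses the system is known to be null controllable. We determine which targets can replace zero. Every reachable state is the transmutation of an odd holomorphic function $f$ on a square; for a homogeneous rod, $f$ continues the temperature to the left of the masses. Firstly, with $N$ masses, $f$ is reachable if and only if $f^{(N)}$ is square integrable on the square. Secondly, for infinitely many masses that satisfy a separation condition, the exact criterion consists of two conditions of infinite order, one along each diagonal of the square. The second one is redundant if and only if the dyadic ranges of weights contain boundedly many masses. For a homogeneous rod, the separation condition is necessary for this criterion. Finally, the functions $f$ that are reachable for all families of masses are exactly those holomorphic near the closed square: any other one is excluded by masses of arbitrarily small total weight.
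\end{abstract}

\subjclass[2020]{93B03, 93B05, 35K05, 30H20}
\keywords{Boundary control, point masses, reachable space, Bergman space, differential operators of infinite order.}

\maketitle
\tableofcontents

\section{Introduction and main results}

A point mass changes the control theory of a vibrating string in a visible way. Hansen and Zuazua \cite{HZ} showed that a wave gains one derivative when it crosses the mass, so that the controllable states form an asymmetric Sobolev space; see \cite{AE} for several masses. For heat conduction, the available results concern the target zero. Null controllability in any time was obtained in \cite{HM,BB} for one mass, and it is the main theorem of Ammari and Bouzidi \cite{AB} for $N$ masses and variable coefficients. That statement is the same with or without masses. In this paper we ask how far the target can be moved from zero, and we find that the answer depends on the masses in a precise way.

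Place masses $M_j$ at points $\ell_j$ of $(0,L)$, where $j$ runs through a finite or countable set, and put $\mu=\sum_jM_j\delta_{\ell_j}$. The temperature solves
\begin{equation}\label{sys}
\begin{cases}
(\rho+\mu)\,\partial_tu-\partial_x(\sigma\partial_xu)+qu=0,& t>0,\ 0<x<L,\\
u(t,0)=0,\quad u(t,L)=h(t),& t>0,\\
u(0,\cdot)=u^0\in\mathcal H:=L^2(\rho\,dx+\mu).
\end{cases}
\end{equation}
Thus $u$ is continuous at $\ell_j$, and $\sigma\partial_xu$ jumps there by $M_j\partial_tu(t,\ell_j)$. Functions are complex valued. The following assumptions, which include those of \cite{AB}, are in force throughout.
\begin{itemize}
\item The coefficients $\rho,\sigma$ have finitely many jumps, are of class $W^{1,1}$ between them, and are bounded below by a positive constant. Moreover $0\le q\in L^1(0,L)$.
\item The $\ell_j$ are distinct and lie in a compact subset of $(0,L)$. Moreover $M_j>0$ and $\sum_jM_j<\infty$.
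\end{itemize}
We call the rod \emph{homogeneous} if $\rho=\sigma=1$ and $q=0$.

We need some notation. Let $Z=\sqrt{\rho\sigma}$, taken right continuous, and
\[
\omega(x)=\int_0^x\sqrt{\rho/\sigma},\qquad \gamma=\omega(L),\qquad D=\{z\in\C:\ |\Re z|+|\Im z|<\gamma\}.
\]
We write $\Hol(D)$ for the holomorphic functions on $D$, $\Odd(D)$ for the odd ones, and $\Hol(\overline D)$ for those holomorphic near $\overline D$. The Bergman space is $A^2(D)=\Hol(D)\cap L^2(D)$. Let $\varphi(x,s)$ be the solution of
\begin{equation}\label{ivp}
(\sigma\varphi')'=q\varphi+s(\rho+\mu)\varphi,\qquad \varphi(0)=0,\quad \sigma\varphi'(0)=1 .
\end{equation}
By Lemma \ref{trans}, there is a unique continuous linear map $\T:\Odd(D)\to C([0,L))$ such that
\begin{equation}\label{defT}
\T\Big(\frac{\sinh kz}{k}\Big)=\varphi(\cdot,k^2),\qquad k\in\C,
\end{equation}
and $\T$ is injective. We call $f$ the \emph{profile} of the state $\T f$. For a homogeneous rod, $\T f=f$ to the left of the masses. If in addition there are $N$ masses $\ell_1<\dots<\ell_N$, then $\T f=u_j$ on the $j$-th piece of the rod, where
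\[
u_0=f,\qquad u_j(x)=u_{j-1}(x)+\frac{M_j}{2}\big(u_{j-1}'(x)-u_{j-1}'(2\ell_j-x)\big),
\]
as one checks on the functions in \eqref{defT}.

The set of states $u(T,\cdot)$ reached with controls $h\in L^2(0,T)$ turns out to be independent of $T>0$ and $u^0\in\mathcal H$. It equals $\T\Pro$ for a subspace $\Pro$ of $\Odd(D)$, the space of \emph{reachable profiles} (Proposition \ref{reduc}). Null controllability says only that this set contains zero. Our first result identifies $\Pro$ in the setting of \cite{AB}.

\begin{theorem}\label{th1}
Assume that there are exactly $N<\infty$ masses. Then
\[
\Pro=\{f\in\Odd(D):\ f^{(N)}\in A^2(D)\}.
\]
For fixed $T>0$, the least $L^2$ norm of a control that drives $0$ to $\T f$ is bounded above and below by multiples of $\|f\|_{A^2(D)}+\|f^{(N)}\|_{A^2(D)}$.
\end{theorem}

So each mass, however light and wherever placed, imposes exactly one derivative on the boundary of the square, and the square itself does not change. This is the parabolic counterpart of the asymmetry found in \cite{HZ}.

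For infinitely many masses, set
\begin{equation}\label{Psi}
m_j=\frac{M_j}{2Z(\ell_j)},\qquad \Psi(k)=\prod_j(1+m_jk).
\end{equation}
This entire function has exponential type zero, so $\Psi(\partial)$ and $\Psi(i\partial)$, with $\partial=d/dz$, act on $\Hol(D)$. We call the masses \emph{separated} if there is $K\geq1$ such that
\begin{gather}
\min(M_i,M_j)\le K|\ell_i-\ell_j|\qquad (i\ne j),\label{S1}\\
\sum_{0<|\ell_i-\ell_j|\le t}\min(M_i,t)\min(M_j,t)\le Kt^2\qquad(t>0).\label{S2}
\end{gather}
Finite families are separated. So are the masses $M_j=j^{-\alpha}$, for any $\alpha>3/2$, when suitably placed (Remark \ref{example}).

\begin{theorem}\label{th2}
{\bf(a)} If the masses are separated, then
\[
\Pro=\{f\in\Odd(D):\ \Psi(\partial)f\in A^2(D)\ \text{ and }\ \Psi(i\partial)f\in A^2(D)\}.
\]
{\bf(b)} For separated masses, the condition on $\Psi(i\partial)f$ can be omitted in {\rm(a)} if and only if
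\begin{equation}\label{sparse}
\sup_{t>0}\ \#\{j:\ t\le M_j<2t\}<\infty .
\end{equation}
{\bf(c)} If the rod is homogeneous and the masses are not separated, then some $f\in\Pro$ satisfies $\Psi(\partial)f\notin A^2(D)$.
\end{theorem}

One derivative per mass would suggest the single condition $\Psi(\partial)f\in A^2(D)$. By (b), this is correct for separated masses $M_j=2^{-j}$ and false for separated masses $M_j=j^{-2}$. In the latter case there is an additional obstruction, located at the two nonreal vertices of $D$.

Our last result needs no separation. It gives the exact limit of any improvement of null controllability that is valid for all masses.

\begin{theorem}\label{th3}
Fix $\rho,\sigma,q$, and let $f\in\Odd(D)$.

{\bf(a)} If $f\in\Hol(\overline D)$, then $f\in\Pro$ for every family of masses.

{\bf(b)} If $f\notin\Hol(\overline D)$, then for every $\eps>0$ and every open interval $I\Subset(0,L)$ there is a family of masses in $I$, of total weight less than $\eps$, for which $f\notin\Pro$.
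\end{theorem}

In (b) the function $\T f$ does not depend on the masses to the left of $I$. No control produces this temperature there, whatever state is accepted on the rest of the rod.

The proofs use no information on spectral gaps. We first show that $\Pro$ depends only on the modulus of the characteristic function $\Phi(s)=\varphi(L,s)$ on the imaginary axis. For separated masses, a Riccati equation gives
\[
|\Phi(ir^2)|\asymp(1+r)^{-1}e^{\gamma r/\sqrt2}\,|\Psi(re^{i\pi/4})| .
\]
The main step is then a separation of singularities on the square with the weight $|\Psi|$, which may grow faster than any power. We invert a different rotation of $\Psi(\partial)$ at each vertex, and we glue the four local decompositions along the sides.

We now compare with earlier work. For the homogeneous rod without masses, the study of reachable states goes back to Fattorini and Russell \cite{FR}. Martin, Rosier and Rouchon \cite{MRR2} proved that these states are holomorphic in $D$. Dard\'e and Ervedoza \cite{DE} proved that holomorphy near $\overline D$ is sufficient. After \cite{HKT,O,KNT}, Hartmann and Orsoni \cite{HO} identified the reachable space with the Bergman space. This is the closest earlier result: it is the homogeneous case $N=0$ of Theorem \ref{th1}, and we use their decomposition of $A^2(D)$ as a tool. Later work treats small holomorphic potentials \cite{ELT}, inclusions for holomorphic lower order terms \cite{ET}, and the cost of reaching a state in short time \cite{G}. We know of no earlier exact description of this kind in the presence of a point mass, or of one that involves operators of infinite order.

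Several ideas are borrowed. Parametrizing solutions by the flux at the uncontrolled end, and truncating it with a Gevrey cutoff, is the flatness method \cite{MRR1,MRR2}. A Plancherel description of such outputs for constant coefficients appears in \cite{DL}. Lemma \ref{cont} belongs to the classical theory of equations of infinite order \cite{R,V}; we include a proof. Theorem \ref{th3}(b) is in the spirit of Bang's theorem \cite{Bang} that the non-quasianalytic classes intersect in the analytic class.

The paper has the following plan. Section \ref{s2} treats the initial value problem \eqref{ivp}, the map $\T$ and well-posedness. Section \ref{s3} contains the sharp estimate of $\Phi$ and its converse. Section \ref{s4} is devoted to the separation of singularities. The three theorems are proved in Section \ref{s5}.

\section{Characterization of the solutions and well-posedness}\label{s2}

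\subsection{The initial value problem}
With $v=\sigma\varphi'$, Problem \eqref{ivp} reads
\[
\varphi(x)=\int_0^x\frac v\sigma\,dy,\qquad v(x)=1+\int_0^xq\varphi\,dy+s\int_{(0,x]}\varphi\,(\rho\,dy+d\mu).
\]
The solution is entire in $s$. Gronwall's inequality, applied to $|s|^{1/2}|\varphi|+|v|$, gives $|\varphi(x,s)|\le Ce^{C|s|^{1/2}}$. It also shows that $\varphi$ is the limit of the solutions for finite subfamilies of masses that exhaust the family.

Let $\mathcal A$ be the positive self-adjoint operator in $\mathcal H$ defined by the form $\int(\sigma|u'|^2+q|u|^2)$ on $H^1_0(0,L)$. Its resolvent is compact. Its eigenvalues $\lambda_n$ are the opposites of the zeros of $\Phi(s)=\varphi(L,s)$, with eigenfunctions $\varphi(\cdot,-\lambda_n)$. By Hadamard's theorem,
\begin{equation}\label{had}
\Phi(s)=\Phi(0)\prod_n(1+s/\lambda_n),\qquad \sum_n\lambda_n^{-1}<\infty .
\end{equation}
We introduce the positive continuous weight
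\begin{equation}\label{W}
W(r)=(1+r)\,|\Phi(ir^2)|\,e^{-\gamma r/\sqrt2},\qquad r\ge0 .
\end{equation}

Fix $r_0\ge1$ such that all masses lie in $[1/r_0,L-1/r_0]$. For a finite family of masses and $s=k^2$, put
\[
p=v+kZ\varphi,\qquad \theta=\frac{kZ\varphi}{p},\qquad b=2\theta-1 .
\]
Let $\theta_j$ and $b_j$ be the values at $\ell_j$ computed with $v(\ell_j^-)$ in place of $v(\ell_j)$. Away from the masses and the jumps of $Z$, differentiation gives
\begin{equation}\label{ric}
\frac{p'}p=k\omega'+\frac\theta Z\Big(Z'+\frac qk\Big),\qquad
b'=-2k\omega'b+\frac{2\theta}Z\Big((1-\theta)Z'-\frac{\theta q}k\Big).
\end{equation}
Crossing the mass $M_j$ multiplies $p$, and divides $\theta$, by
\begin{equation}\label{jump}
1+2m_jk\theta_j=(1+m_jk)\Big(1+\frac{m_jk}{1+m_jk}\,b_j\Big).
\end{equation}
If $Z$ also jumps at $\ell_j$, we perform the jump of $Z$ first.

\begin{lemma}\label{basic}
Consider a finite family of masses, and let $k=re^{i\pi/4}$ with $r\ge r_0$. The following hold with constants that depend only on $\rho,\sigma,q,L$.

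{\bf(a)} We have $|\theta|\le1$ and $\Re(k\theta)\ge0$, and likewise for $\theta_j$. Moreover,
\[
|\theta_j|\ge\frac{c}{1+r\mu((\ell_j-1/r,\ell_j))}.
\]

{\bf(b)} We have
\[
|p(x)|\asymp e^{r\omega(x)/\sqrt2}\prod_{\ell_j\le x}|1+2m_jk\theta_j|,\qquad W(r)\asymp\prod_j|1+2m_jk\theta_j| .
\]
\end{lemma}

\begin{proof}
For $x>0$, integration by parts gives
\[
v(x^-)\overline{\varphi(x)}=E_1+iE_2,\quad E_1=\int_0^x(\sigma|\varphi'|^2+q|\varphi|^2),\quad E_2=r^2\int_{(0,x)}|\varphi|^2(\rho\,dy+d\mu).
\]
The same holds for $v(x)$, with $(0,x]$ in place of $(0,x)$. Hence $\zeta=v/(kZ\varphi)$ satisfies $|\arg\zeta|\le\pi/4$. Since $\theta=1/(1+\zeta)$, we obtain $|\theta|\le1$, $|\arg\theta|\le\pi/4$ and $|p|\asymp|v|+r|\varphi|$.

Let $x\ge1/r$. Test \eqref{ivp} on $(x-1/r,x)$ against the affine function that rises from $0$ to $1$ there. The Cauchy--Schwarz inequality gives
\[
|v(x^-)|^2\le C(E_1+E_2)\big(r+r^2\mu((x-1/r,x))\big).
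\]
As $E_1+E_2\le\sqrt2\,|v(x^-)\varphi(x)|$, we get $|\zeta(x^-)|\le C(1+r\mu((x-1/r,x)))$. This proves (a). It also gives $|\theta(L)|\ge c$, that is, $r|\Phi(k^2)|\asymp|p(L)|$.

Each of the finitely many jumps of $Z$ changes $|p|$ by a factor bounded above and below. Since $p(0)=1$ and $|Z'|+q\in L^1$, (b) follows from \eqref{ric} and \eqref{jump}.
\end{proof}

By (a), we have
\begin{equation}\label{factor}
\max(1,2m_jr|\theta_j|)\le|1+2m_jk\theta_j|\le1+2m_jr .
\end{equation}
Also $\log\Psi(2r)=o(r)$, because $\sum m_j<\infty$. Passing to the limit over finite subfamilies, we obtain for every family of masses, every $\eps>0$ and all $r\ge0$,
\begin{equation}\label{rough}
c\le W(r)\le C_\eps e^{\eps r},\qquad |\varphi(x,\pm ir^2)|\le C_\eps e^{(\omega(x)/\sqrt2+\eps)r}.
\end{equation}

\subsection{Profiles}
For $a=0,1,2,3$, put
\[
\nu_a=i^ae^{i\pi/4},\qquad H_a=\{z:\ \Re(\nu_az)<\gamma/\sqrt2\}.
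\]
Then $D$ is the intersection of the four half-planes $H_a$.

\begin{lemma}\label{trans}
There is a unique continuous linear map $\T:\Odd(D)\to C([0,L))$ that satisfies \eqref{defT}. If $\T f$ vanishes near $x=0$, then $f=0$.
\end{lemma}

\begin{proof}
Write $\varphi(x,s)=\sum_n\varphi_n(x)s^n$. The function $k\varphi(x,k^2)$ has exponential type in $k$, and its Borel transform is
\[
B_x(z)=\sum_n(2n+1)!\,\varphi_n(x)z^{-2n-2}.
\]
By \eqref{rough}, the Laplace integrals of $k\varphi(x,k^2)$ along the rays $\R_+\nu_a$ continue $B_x$ to the complement of the square $\gamma^{-1}\omega(x)\overline D$. Define
\[
\T f(x)=\frac1{2\pi i}\oint f(z)B_x(z)\,dz,
\]
on a contour in $D$ around that square. This map is continuous. It satisfies \eqref{defT} because $\frac1{2\pi i}\oint e^{kz}B_x(z)\,dz=k\varphi(x,k^2)$. It is unique because the functions in \eqref{defT} span a dense subspace of $\Odd(D)$.

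To the left of the masses we have $\varphi_0=G(\cdot,0)$ and $\varphi_n(x)=\int_0^xG(x,y)\rho(y)\varphi_{n-1}(y)\,dy$. Here $G(x,y)\asymp x-y$ is the Cauchy function of $(\sigma u')'=qu$. Hence
\begin{equation}\label{phin}
(cx)^{2n+1}\le(2n+1)!\,\varphi_n(x)\le(Cx)^{2n+1}.
\end{equation}
For small $x$ it follows that $\T f(x)=\sum_nf^{(2n+1)}(0)\varphi_n(x)$, and that the first nonzero term dominates as $x\to0$. This proves the last assertion.
\end{proof}

\subsection{Well-posedness}
For $g\in L^2(\R)$, put
\begin{equation}\label{fg}
f_g(z)=\frac1{2\pi}\int_\R\frac{g(\tau)}{\Phi(i\tau)}\,\frac{\sinh(\sqrt{i\tau}\,z)}{\sqrt{i\tau}}\,d\tau .
\end{equation}
Since $W\ge c$, the map $g\mapsto f_g$ is continuous from $L^2(\R)$ to $\Odd(D)$.

Let $u^0=0$ and $h\in C_c^\infty(0,\infty)$. Subtracting $h(t)\varphi(x,0)/\Phi(0)$ reduces \eqref{sys} to an equation governed by $\mathcal A$. So there is a unique solution, and it decays exponentially. With $\hat h(\tau)=\int h(t)e^{-i\tau t}dt$, its Fourier transform in time is $\hat h(\tau)\varphi(x,i\tau)/\Phi(i\tau)$. By \eqref{defT},
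\begin{equation}\label{sol}
u(T,\cdot)=\T f_g,\qquad g(\tau)=e^{i\tau T}\hat h(\tau).
\end{equation}
This formula extends by continuity to $h\in L^2(0,\infty)$, and it defines the solution for such controls. The result depends only on $h|_{(0,T)}$. For general initial data one adds $e^{-T\mathcal A}u^0$.

\section{The characteristic function}\label{s3}

In this section we write $\eps_j=\min(1,M_jr)$.

\subsection{Sharp asymptotics for separated masses}

\begin{theorem}\label{asym}
If the masses are separated, then
\[
W(r)\asymp|\Psi(re^{i\pi/4})|\quad(r\ge0),\qquad \log\Psi(r)=O(r^{2/3})\quad(r\to\infty).
\]
\end{theorem}

\begin{proof}
Subfamilies satisfy \eqref{S1}--\eqref{S2} with the same $K$. For the first assertion it is therefore enough to treat finite families and $r\ge r_0$, with uniform constants. Let $k=re^{i\pi/4}$ and
\[
R_j=\frac{1+2m_jk\theta_j}{1+m_jk}.
\]
By Lemma \ref{basic}(b), we must show that $\prod_j|R_j|\asymp1$. This will follow from the two estimates $\sum_j|R_j-1|\le C$ and $|R_j|\ge c$.

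Taking $t=n/r$ in \eqref{S2}, we get
\begin{equation}\label{pairs}
\sum_{0<|\ell_i-\ell_j|\le n/r}\eps_i\eps_j\le Kn^2,\qquad n\ge1 .
\end{equation}
If $S$ is the sum of the $\eps_j$ over an interval of length $1/r$, then $S^2\le K+S$. Hence
\begin{equation}\label{window}
S\le K+1 .
\end{equation}

By \eqref{jump} and \eqref{factor}, the mass $M_i$ changes $b$ by at most $C\eps_i$. A jump of $Z$ changes $b$ by at most $4$. Let $\mu_0$ be the sum of $(|Z'|+q)\,dy$ and of unit Dirac masses at $0$ and at the jumps of $Z$. Duhamel's formula for the second equation in \eqref{ric} gives
\[
|b_j|\le C\int_{[0,\ell_j]}e^{-cr(\ell_j-y)}d\mu_0(y)+C\sum_{\ell_i<\ell_j}\eps_ie^{-cr(\ell_j-\ell_i)}.
\]
Multiply by $\eps_j$ and sum over $j$. The first term has a bounded sum by \eqref{window}, and the second by \eqref{pairs}. Since $|R_j-1|\le C\eps_j|b_j|$ by \eqref{jump}, the first estimate follows.

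If $M_jr\le K$, then $|R_j|\ge c$ by \eqref{factor}. Suppose that $M_jr>K$. By \eqref{S1}, every other mass within distance $1/r$ of $\ell_j$ satisfies $M_ir\le K$, and so $M_ir\le K\eps_i$. Then \eqref{window} gives $r\mu((\ell_j-1/r,\ell_j))\le C$. Lemma \ref{basic}(a) yields $|\theta_j|\ge c$, and \eqref{factor} again gives $|R_j|\ge c$.

For the second assertion, number the masses so that $M_1\ge M_2\ge\cdots$. Among the $n-1$ gaps between neighbours in $\{\ell_1,\dots,\ell_n\}$, at least half have length at most $t=2L/(n-1)$. By \eqref{S2},
\[
\tfrac12(n-1)\min(M_n,t)^2\le Kt^2 .
\]
For $n-1>2K$ the minimum must be $M_n$, whence $M_n\le Cn^{-3/2}$. This implies $\log\Psi(r)=O(r^{2/3})$.
\end{proof}

\begin{remark}\label{example}\rm
Let $M_j=j^{-\alpha}$ and $\ell_j-\ell_{j-1}=cj^{-\alpha'}$, where $1<\alpha'\le\alpha-\frac12$. Condition \eqref{S1} is clear. The masses to the right of $\ell_i$ and within distance $t$ of it weigh at most $Ci^{\alpha'-\alpha}t$, and there are none unless $i\ge c't^{-1/\alpha'}$. For $t\le1$, the sum in \eqref{S2} is therefore at most $Ct^{(2\alpha-1)/\alpha'}\le Ct^2$. So these masses are separated.
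\end{remark}

\subsection{Necessity of the separation}

\begin{proposition}\label{nec}
Let the rod be homogeneous. If $r\Phi(r^2)\ge c\,e^{Lr}\Psi(r)$ for all large $r$, then the masses are separated.
\end{proposition}

\begin{proof}
We use \eqref{ric}--\eqref{jump} with the real value $k=r$, first for a finite subfamily. Put
\[
\beta=-b,\qquad \xi=\frac{\beta}{1-\beta},\qquad \kappa_j=\frac{m_jr}{1+m_jr}\asymp\eps_j .
\]
We have $\beta(0)=1$. Between the masses, $\beta'=-2r\beta$ and $\xi'=-2r\xi(1+\xi)$. At $\ell_j$, the function $\xi$ increases by $m_jr$. Thus $0<\beta<1$ for $x>0$. With $\beta_j=-b_j$,
\[
r\varphi(L,r^2)\le p(L)=e^{Lr}\prod_j(1+m_jr)\prod_j(1-\kappa_j\beta_j).
\]
By the hypothesis, there are $c_0,r_1>0$ with the following property: for each $r\ge r_1$ and all sufficiently large finite subfamilies,
\begin{equation}\label{prod}
\prod_j(1-\kappa_j\beta_j)\ge c_0 .
\end{equation}
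We may assume $r_1\ge r_0$.

Let $d=\ell_j-\ell_i>0$. Just after $\ell_i$ we have $\beta\ge\kappa_i$, so $\beta_j\ge\kappa_ie^{-2rd}$. By \eqref{prod},
\[
c_0\le1-\kappa_i\kappa_je^{-2rd}\le\frac2{1+r\min(m_i,m_j)}+2rd .
\]
The choice $r=c_0/(4d)$ gives \eqref{S1} for small $d$. For $d$ bounded below, \eqref{S1} is trivial.

Next let $s_j$ be the sum of the $\eps_i$ over the window $\ell_j-1/r\le\ell_i<\ell_j$. If $\xi\le1$ on this window, then $\xi'\ge-4r\xi$ there, and so $\beta_j\ge cs_j$. Otherwise $\beta\ge1/2$ at some point of the window, and so $\beta_j\ge e^{-2}/2$. Thus \eqref{prod} implies
\[
\sum_j\eps_j\min(1,s_j)\le C .
\]
In any one window, the masses with $s_i<1$ have total $\eps_i$ at most $2$, and the others have total at most $C$. Hence $s_j\le C+2$ for all $j$, and therefore $\sum_j\eps_js_j\le C'$. Exhausting the family, we obtain \eqref{S2} for $t=1/r\le1/r_1$. For larger $t$, it follows from $\sum M_j<\infty$.
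\end{proof}

\section{Separation of singularities}\label{s4}

\subsection{The spaces and the main statement}
For $r\ge0$, put $e_a(r,z)=\exp\big(r(\nu_az-\gamma/\sqrt2)\big)$. Let $w$ be a continuous weight with $c\le w(r)\le C_\eps e^{\eps r}$ for every $\eps>0$. We denote by $\E_a(w)\subset\Hol(H_a)$ the space of functions
\[
\int_0^\infty c(r)e_a(r,z)\,dr,\qquad\text{where}\quad\int_0^\infty|c(r)|^2w(r)^2\frac{dr}{1+r}<\infty .
\]
We let $Y_w\subset\Hol(D)$ be the sum of the restrictions of these four spaces. It is invariant under $f\mapsto f(i\,\cdot)$, and it does not change if $w$ is replaced by a comparable weight.

By Plancherel's theorem, $A^2(H_a)$ consists of the integrals above with $\int_0^\infty|c|^2dr/r<\infty$, and the squared norm is $\pi\int_0^\infty|c|^2dr/r$. Treating $r\le1$ separately, we get
\begin{equation}\label{PW}
\Big\|\int_0^\infty c(r)e_a(r,\cdot)\,dr\Big\|_{A^2(D)}^2\le C\int_0^\infty|c(r)|^2\frac{dr}{1+r}.
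\end{equation}
In particular, for each $f\in Y_w$ there is $C_f$ such that
\begin{equation}\label{deriv}
\|f^{(n)}\|_{A^2(D)}\le C_f\sup_{r\ge0}\frac{r^n}{w(r)},\qquad n\ge0 .
\end{equation}
We also have
\begin{equation}\label{closed}
\Hol(\overline D)\subset Y_w .
\end{equation}
Indeed, write Cauchy's formula on a slightly larger square. On its $a$-th side, insert $(\zeta-z)^{-1}=\nu_a\int_0^\infty e^{r\nu_a(z-\zeta)}dr$. The resulting coefficients $c(r)$ are bounded and decay exponentially.

We use the following theorem of Hartmann and Orsoni \cite{HO}: \emph{the Bergman space of a convex polygon is the sum of the Bergman spaces of the half-planes that define it.} Thus
\begin{equation}\label{HO}
A^2(D)=\sum_{a=0}^3A^2(H_a)\big|_D .
\end{equation}

The Taylor coefficients of $\Psi$ are at most $C_\eps\eps^n/n!$ for every $\eps>0$. By Cauchy's estimates, $\Psi(\partial)$ acts continuously on the holomorphic functions on any open set. The coefficients of the tails $\prod_{j>n}(1+m_jk)$ are dominated by those of $\Psi$, so the corresponding operators converge pointwise to the identity.

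In the rest of this section we assume that $\log\Psi(r)=O(r^{2/3})$, and we take
\[
w(r)=|\Psi(r\nu_0)|,\qquad \E_a=\E_a(w).
\]
Comparing factor by factor, we see that
\begin{equation}\label{rays}
|\Psi(r\nu_1)|=|\Psi(r\nu_2)|\le|\Psi(r\nu_3)|=w(r),\qquad w(r)\le w(r')\,\Psi(|r-r'|).
\end{equation}

\begin{theorem}\label{sep}
A function $f\in\Odd(D)$ belongs to $Y_w$ if and only if $\Psi(\partial)f$ and $\Psi(i\partial)f$ both belong to $A^2(D)$. The first of these conditions implies the second, for all $f\in\Odd(D)$, if and only if \eqref{sparse} holds.
\end{theorem}

The proof rests on a continuation lemma and a gluing lemma.

\subsection{Continuation and gluing}
Let $0<\delta<\pi/2$. On the rays $\arg k=\pm(\pi-\delta)$ we have $|1+mk|\ge\max(\sin\delta,1-m|k|)$ for $m>0$. Consequently, on these rays and for every set $J$ of indices,
\begin{equation}\label{minmod}
\prod_{j\in J}|1+m_jk|^{-1}\le\exp\Big(C_\delta\sum_j\min(1,m_j|k|)\Big)=e^{o(|k|)} .
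\end{equation}

\begin{lemma}\label{cont}
If $F\in\Hol(D)$ and $\Psi(\partial)F=0$, then $F$ extends holomorphically to the half-plane $\Re z>-\gamma$.
\end{lemma}

\begin{proof}
For finitely many masses, $F$ is entire. Otherwise put $F_n=\prod_{j>n}(1+m_j\partial)F$. Then $F_n\to F$ locally uniformly in $D$, and
\[
F_0=0,\qquad (1+m_n\partial)F_n=F_{n-1}.
\]
So each $F_n$ is an exponential polynomial. Fix $x_0\in(-\gamma,\gamma)$. Solving the recursion by the Laplace transform, we find for $t>0$
\[
F_n(x_0+t)=\sum_{j=1}^nm_jF_j(x_0)\,\frac1{2\pi i}\int_{\Gamma_\delta}e^{kt}\prod_{l=j}^n(1+m_lk)^{-1}dk ,
\]
where $\Gamma_\delta$ consists of the two rays $\arg k=\pm(\pi-\delta)$. By analytic continuation, the formula holds for $|\arg t|<\pi/2-\delta$. The numbers $F_j(x_0)$ are bounded, and $\sum m_j<\infty$. By \eqref{minmod}, the sequence $F_n(x_0+\cdot)$ is locally bounded in that sector. As $\delta$ is arbitrary, Vitali's theorem shows that $F_n$ converges locally uniformly in $\Re z>x_0$. Now let $x_0$ decrease to $-\gamma$.
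\end{proof}

Let $P$ be a vertex of $D$, and let $a,a'$ index the two sides through $P$. We say that $f\in\Hol(D)$ \emph{splits at} $P$ if there are $A_a^P\in\E_a$ and $A_{a'}^P\in\E_{a'}$ such that $f-A_a^P-A_{a'}^P$ extends holomorphically across $P$ and across these two open sides.

Let $\mathcal G$ be the class of compactly supported Gevrey functions of order $4/3$ on $\R$. It contains cutoff functions and is stable under multiplication by functions that are real analytic near the support. Its elements satisfy $|\hat\chi(r)|\le Ce^{-c|r|^{3/4}}$.

\begin{lemma}\label{glue}
If $f\in\Hol(D)$ splits at all four vertices, then $f\in Y_w$.
\end{lemma}

\begin{proof}
Fix a side $a$, with endpoints $P,P'$. Use the coordinate $\zeta=-i(\nu_az-\gamma/\sqrt2)$. Then $H_a$ is the upper half-plane, $e_a=e^{ir\zeta}$, and the side is a real segment $[P,P']$.

Let $\mathcal B$ be the space of tempered distributions $U$ on $\R$ such that
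\[
\int_\R|\hat U(r)|^2\Omega(r)^2dr<\infty,\qquad \Omega(r)=w(|r|)(1+|r|)^{-1/2}.
\]
By \eqref{rays}, $\Omega(r)\le C\Omega(r')e^{C|r-r'|^{2/3}}$. Hence $\mathcal G\subset\mathcal B$, and Young's inequality shows that multiplication by an element of $\mathcal G$ preserves $\mathcal B$. The Cauchy integral
\[
\Pi U(\zeta)=\frac1{2\pi}\int_0^\infty\hat U(r)e^{ir\zeta}dr=\frac1{2\pi i}\big\langle U,(\cdot-\zeta)^{-1}\big\rangle
\]
maps $\mathcal B$ into $\E_a$. It recovers each element of $\E_a$ from its boundary value, which lies in $\mathcal B$. If $U$ is real analytic near a point, then $\Pi U$ extends holomorphically across that point, by a local deformation of the contour.

Let $U,U'$ be the boundary values of $A_a^P$ and $A_a^{P'}$. Subtracting the two splittings, we see that $A_a^P-A_a^{P'}$ extends across the open side. So $U-U'$ coincides on $(P,P')$ with a function holomorphic in an open set $O\supset(P,P')$. Let $x_1$ be the midpoint of the side. The open sets $O\cup\{\Re\zeta<x_1\}$ and $O\cup\{\Re\zeta>x_1\}$ have intersection $O$. The additive Cousin problem is solvable in the plane \cite[Theorem 1.4.5]{Ho}, and therefore
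\[
U-U'=B-B'\quad\text{on }(P,P'),
\]
where $B$ is real analytic on $(-\infty,P')$ and $B'$ is real analytic on $(P,\infty)$.

Choose $\chi,\chi'\in\mathcal G$, supported in these two intervals respectively, with $\chi+\chi'=1$ near $[P,P']$. Put
\[
V=\chi(U-B)+\chi'(U'-B')\in\mathcal B,\qquad A_a=\Pi V\in\E_a .
\]
Near $[P,P')$ we have $V-U=-B$, so $A_a-A_a^P$ extends across $[P,P')$. In the same way, $A_a-A_a^{P'}$ extends across $(P,P']$.

Do this for each side. A point of $\partial D$ lies in $H_a$ unless it lies on the closed side $a$. It follows that $f-\sum_aA_a$ extends across every point of $\partial D$. Since $D$ is convex, these local extensions agree, and $f-\sum_aA_a\in\Hol(\overline D)$. We conclude by \eqref{closed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
On $\E_a$, the operators $\Psi(\partial)$ and $\Psi(i\partial)$ multiply $c(r)$ by $\Psi(r\nu_a)$ and $\Psi(ir\nu_a)$. By \eqref{rays} and \eqref{PW}, they map $Y_w$ into $A^2(D)$.

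Conversely, let $f\in\Hol(D)$ and $\Psi(\partial)f\in A^2(D)$. By \eqref{HO},
\[
\Psi(\partial)f=\sum_a\int_0^\infty c_a(r)e_a(r,\cdot)\,dr,\qquad\int_0^\infty|c_a|^2\frac{dr}r<\infty .
\]
Define
\[
G_a=\int_0^\infty\frac{c_a(r)}{\Psi(r\nu_a)}\,e_a(r,\cdot)\,dr .
\]
By \eqref{rays}, $G_0\in\E_0$ and $G_3\in\E_3$. By \eqref{minmod} with $\delta=\pi/4$, $G_1\in\Hol(H_1)$ and $G_2\in\Hol(H_2)$. The operator $\Psi(\partial)$ annihilates $f-\sum_aG_a$, so Lemma \ref{cont} gives
\begin{equation}\label{dec}
f=G_0+G_1+G_2+G_3+F,\qquad F\text{ holomorphic in }\Re z>-\gamma .
\end{equation}
The sides $0$ and $3$ meet at the vertex $\gamma$. This vertex and these two open sides lie in $H_1\cap H_2$. Hence $f$ splits at $\gamma$.

Suppose now that $f$ is odd and that $\Psi(i\partial)f\in A^2(D)$ as well. The same argument applies to $f(i\,\cdot)$, so $f$ splits at $i\gamma$. By oddness it splits at $-\gamma$ and $-i\gamma$. Lemma \ref{glue} gives $f\in Y_w$.

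Next assume \eqref{sparse}. Since $m_j\asymp M_j$, we have $\sum_j\min(m_jr,1/(m_jr))\le C$ for all $r>0$. For $x>0$,
\[
\frac{|1+x\nu_1|^2}{|1+x\nu_0|^2}=\frac{1-\sqrt2x+x^2}{1+\sqrt2x+x^2}\ge e^{-C\min(x,1/x)} .
\]
Hence $|\Psi(r\nu_a)|\asymp w(r)$ for all four values of $a$, and $G_a\in\E_a$ for all $a$ in \eqref{dec}. The single condition $\Psi(\partial)f\in A^2(D)$ thus makes $f$ split at $\gamma$ and $\pm i\gamma$. If $f$ is odd, it also splits at $-\gamma$, and so $f\in Y_w$.

Finally, suppose that the first condition implies the second. By the closed graph theorem,
\[
\|\Psi(i\partial)f\|_{A^2(D)}\le C\big(\|f\|_{A^2(D)}+\|\Psi(\partial)f\|_{A^2(D)}\big)
\]
for every odd entire $f$. We have $\|e^{kz}\|_{A^2(D)}\asymp e^{\gamma r}/r$ for $k\in\{\pm r,\pm ir\}$ and $r\ge1$. Since $|\Psi(-r)|\le\Psi(r)$, integration over $D\cap\{\Re z>\gamma/2\}$ gives the lower bound in
\begin{equation}\label{test}
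\|\Psi(\partial)\sinh rz\|_{A^2(D)}=\|\Psi(i\partial)\sin rz\|_{A^2(D)}\asymp\Psi(r)\,e^{\gamma r}/r\qquad(r\to\infty).
\end{equation}
Taking $f=\sin rz$, we obtain $\Psi(r)\le C|\Psi(ir)|$ for large $r$. This means that
\[
\prod_j\Big(1+\frac{2m_jr}{1+m_j^2r^2}\Big)\le C .
\]
With $r=1/t$, each mass with $t\le M_j<2t$ contributes a factor at least $1+c$. This gives \eqref{sparse} for small $t$. For the other $t$, it follows from $\sum M_j<\infty$.
\end{proof}

\section{Controllability}\label{s5}

\subsection{Reduction to the characteristic function}

\begin{proposition}\label{reduc}
Consider any family of masses, any $T>0$ and any $u^0\in\mathcal H$. The set of states reached at time $T$ with $h\in L^2(0,T)$ is $\T\Pro$, where
\[
\Pro=\{f_g:\ g\in L^2(\R)\}=Y_W\cap\Odd(D).
\]
\end{proposition}

\begin{proof}
The substitution $\tau=\pm r^2$ turns \eqref{fg} into
\[
f_g(z)=\frac1\pi\sum_\pm e^{\mp i\pi/4}\int_0^\infty\frac{g(\pm r^2)}{\Phi(\pm ir^2)}\sinh(re^{\pm i\pi/4}z)\,dr .
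\]
By \eqref{W}, the part $r\ge1$ belongs to $Y_W$. The part $r\le1$ is entire, so it belongs to $Y_W$ by \eqref{closed}. Conversely, an odd element of $Y_W$ equals its own odd part, which has the form
\[
\sum_\pm\int_0^\infty c_\pm(r)e^{-\gamma r/\sqrt2}\sinh(re^{\pm i\pi/4}z)\,dr,\qquad\int_0^\infty|c_\pm|^2W^2\frac{dr}{1+r}<\infty .
\]
This is $f_g$ for a function $g$ with $|g(\pm r^2)|=\pi|c_\pm(r)|W(r)/(1+r)$, and such a $g$ lies in $L^2(\R)$. So the two descriptions of $\Pro$ agree.

Let $u^0=0$. By \eqref{sol}, every reachable state lies in $\T\Pro$. For the converse, let $g\in L^2(\R)$, and define a smooth function $y$ by $\hat y(\tau)=e^{-i\tau T}g(\tau)/\Phi(i\tau)$. By \eqref{fg},
\begin{equation}\label{jet}
f_g^{(2n+1)}(0)=y^{(n)}(T),\qquad n\ge0 .
\end{equation}
Choose $\chi\in\mathcal G$, supported in $(0,2T)$ and equal to $1$ near $T$. Define $h$ by $\hat h(\tau)=\Phi(i\tau)\widehat{\chi y}(\tau)$. The product \eqref{had} gives, for real $\tau,\tau'$,
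\[
|\Phi(i\tau)|\le|\Phi(i\tau')|\,\frac{\Phi(|\tau-\tau'|)}{\Phi(0)}\le Ce^{C|\tau-\tau'|^{1/2}}|\Phi(i\tau')| .
\]
So $\hat h\in L^2(\R)$, by Young's inequality. Since $\Phi$ has exponential type zero, the Paley--Wiener theorem shows that $h$ is supported in $[0,2T]$. By \eqref{sol} and \eqref{jet}, the profile of the state produced by $h$ at time $T$ has odd derivatives $(\chi y)^{(n)}(T)=y^{(n)}(T)$ at the origin. This profile is therefore $f_g$, and $h|_{(0,T)}$ is the required control.

It remains to show that $e^{-T\mathcal A}u^0\in\T\Pro$. By \eqref{phin}, $\varphi(x,-\lambda_n)\ge cx$ for $x\le c\lambda_n^{-1/2}$. Hence $\|\varphi(\cdot,-\lambda_n)\|_{\mathcal H}\ge c\lambda_n^{-3/4}$, and
\[
u^0=\sum_na_n\varphi(\cdot,-\lambda_n),\qquad|a_n|\le C\lambda_n^{3/4}.
\]
By \eqref{had}, the series $\sum_na_ne^{-\lambda_nT}\lambda_n^{-1/2}\sin(\sqrt{\lambda_n}z)$ converges to an odd entire function. It belongs to $\Pro$ by \eqref{closed}, and $\T$ maps it to $e^{-T\mathcal A}u^0$.
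\end{proof}

\subsection{The exact reachable spaces}

\begin{proof}[Proof of Theorem \ref{th2}]
For separated masses, Theorem \ref{asym} gives $Y_W=Y_w$ and the growth assumption of Section \ref{s4}. Parts (a) and (b) now follow from Proposition \ref{reduc} and Theorem \ref{sep}.

For (c), let the rod be homogeneous, so that $\gamma=L$. Suppose that $\Psi(\partial)f\in A^2(D)$ for all $f\in\Pro$. By the closed graph theorem,
\[
\|\Psi(\partial)f_g\|_{A^2(D)}\le C\|g\|_{L^2(\R)} .
\]
Take $g(\tau)=\Phi(r^2)/(r^2-i\tau)$, whose norm is $\sqrt\pi\,\Phi(r^2)/r$. By \eqref{had}, $1/\Phi$ decays faster than any power in the right half-plane. Cauchy's formula then gives $f_g^{(2n+1)}(0)=r^{2n}$, that is, $f_g=r^{-1}\sinh rz$. The estimate \eqref{test}, whose proof holds for any summable masses, yields $\Psi(r)e^{Lr}\le Cr\Phi(r^2)$ for large $r$. By Proposition \ref{nec}, the masses are separated.
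\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
A finite family is separated, and Theorem \ref{asym} gives $W(r)\asymp(1+r)^N$. If $f\in\Pro$, then $f^{(N)}\in A^2(D)$ by \eqref{deriv}. Conversely, let $f$ be odd with $f^{(N)}\in A^2(D)$. By Poincar\'e's inequality on the square, all lower derivatives belong to $A^2(D)$. Since $\Psi$ is a polynomial of degree $N$, Theorem \ref{th2}(a) gives $f\in\Pro$.

The map that sends $h\in L^2(0,T)$ to the profile of $u(T,\cdot)$ is continuous into $\Hol(D)$. Its range is the Banach space just described. The closed graph and open mapping theorems give the two bounds on the least control.
\end{proof}

\begin{remark}\rm
For separated masses $M_j=j^{-\alpha}$, we have $\log w(r)\asymp\log\Psi(r)\asymp r^{1/\alpha}$ as $r\to\infty$. By \eqref{deriv}, every reachable profile satisfies $\|f^{(n)}\|_{A^2(D)}\le C^{n+1}n^{\alpha n}$ for $n\ge1$. The Taylor coefficients of $\Psi$ are at most $C^nn^{-\alpha n}$, so every $f\in\Odd(D)$ that satisfies such bounds with a smaller exponent is reachable. Thus $\alpha$ is the exact Gevrey threshold for reachability on the closed square.
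\end{remark}

\subsection{The profiles reachable for all masses}

\begin{proof}[Proof of Theorem \ref{th3}]
Part (a) follows from Proposition \ref{reduc} and \eqref{closed}.

For (b), let $f\notin\Hol(\overline D)$. No bound $\|f^{(n)}\|_{A^2(D)}\le C^{n+1}n!$ can hold for all $n$. Indeed, the Sobolev embedding would then bound the radius of convergence from below at all points of $D$, and $f$ would extend across $\partial D$. So there are integers $n_l\to\infty$ such that
\begin{equation}\label{big}
\|f^{(n_l)}\|_{A^2(D)}\ge(4^ln_l)^{n_l},\qquad l\ge1,
\end{equation}
where the left side may be infinite.

Let $0<\delta<\min(\eps,|I|)$. Choose disjoint half-open intervals $I_l\subset I$ of lengths $\delta_l=2^{-l}\delta$. Cut $I_l$ into $n_l$ equal parts, and put a mass $\delta_l/n_l$ at the right end of each part. The total weight is $\delta<\eps$.

Let $l$ be large and $r\ge n_l/\delta_l$. For each of the $n_l$ points $\ell_j$ just placed in $I_l$, the interval $(\ell_j-1/r,\ell_j)$ contains no mass. Consider any finite subfamily that contains these $n_l$ masses. Lemma \ref{basic}(a) gives $|\theta_j|\ge c$ for each of them. By \eqref{factor}, each contributes a factor at least $cr\delta_l/n_l$ in Lemma \ref{basic}(b), and all other factors are at least $1$. Exhausting the family, we obtain
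\[
W(r)\ge c\,\Big(\frac{cr\delta_l}{n_l}\Big)^{n_l},
\]
with $c\in(0,1]$ independent of $l$. Since $W$ is bounded below, after decreasing $c$ this also holds for $r\le n_l/\delta_l$.

If $f$ belonged to $\Pro\subset Y_W$, then \eqref{deriv} would give
\[
\|f^{(n_l)}\|_{A^2(D)}\le C\,(C2^ln_l)^{n_l}
\]
for all large $l$, with $C$ independent of $l$. This contradicts \eqref{big}, so $f\notin\Pro$. By the last assertion of Lemma \ref{trans}, no reachable state agrees with $\T f$ even near $x=0$.
\end{proof}

\end{document}
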